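# The Price of Being Parameter-free in Non-stationary Contextual Bandits: A Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ada-ILTCB⁺ algorithm of Chen, Lee, Luo and Wei (2019) achieves optimal dynamic regret for contextual bandits without knowing the number $S$ of stationary segments, up to factors logarithmic in the horizon $T$ and the failure probability $\delta$. We prove that such factors are unavoidable, and we determine the best possible ones up to universal constants for large policy classes.

With $K$ actions and $d=\ln|\Pi|$, an algorithm with regret $R$ on stationary data must suffer regret $\Omega\big(\frac{KdT}{R}\min\{S,\ln T\ln\frac1\delta\}\big)$, with probability more than $\delta$, in some oblivious environment with $S$ segments. An oracle-efficient algorithm matches this bound for all $S$ simultaneously. Consequently, not knowing $S$ multiplies the minimax regret by $\Theta\big((\min\{d,\ln\frac1\delta\}\ln T)^{1/4}\big)$. For expected regret the factor is $\Theta((\ln T)^{1/4})$.

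## 1 Introduction

Dynamic regret compares a learner with the best policy for each round. Suppose that the data distribution is constant on each of $S$ segments, and write $d=\ln|\Pi|$ and $\lambda=\ln(1/\delta)$. When $|\Pi|\ge T$, a learner who is told $S$ can guarantee regret of order
$$\sqrt{KT(dS+\lambda)}\tag{1}$$
with probability $1-\delta$, by running Exp4.P (Beygelzimer et al., 2011) on sequences of policies. We call (1) the *tuned rate*.

Chen et al. (2019) showed that $S$ need not be known. Their algorithm inserts random replay phases of about $\log T$ different lengths, and their proof gives regret $\lambda\,\mathrm{polylog}(T)\sqrt{K(d+\lambda)ST}$. Part of the overhead is built into the method: every replay length has to be paid for, and the wait for a useful replay has an exponential tail. To our knowledge, no lower bound for this setting has excluded a different method that attains (1) for all $S$ at once.

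We show that no such method exists, and we identify what can be attained instead. Define
$$\Lambda=\lambda\ln T,\qquad \Phi(R,S)=R+\sqrt{KdST}+\frac{KdT}{R}\min\{S,\Lambda\}.$$

**Main Result.** *For large policy classes and long horizons, an algorithm whose worst-case stationary regret at confidence $1-\delta$ is $R$ has worst-case regret $\Omega(\Phi(R,S))$ on $S$ segments. Conversely, for every $R\ge\sqrt{KT(d+\lambda)}$, an oracle-efficient algorithm achieves $O(\Phi(R,S))$ without knowing $S$.*

Only universal constants are hidden here; Section 5 gives the precise conditions. The result has three consequences.

- The best bound of the form $O(\sqrt{KdT(S+X)})$ has $X=\Theta(\ln T\ln\frac1\delta)$. Being parameter-free costs as much as that many additional switches.
- The best uniform ratio to the tuned rate is $\Theta((\min\{d,\lambda\}\ln T)^{1/4})$. This is unbounded even at constant confidence, equals $\Theta(\sqrt{\ln T})$ at $\delta=1/T$, and is polynomial in $T$ when $d$ and $\lambda$ are.
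- Replay cannot improve the worst case until $S$ exceeds $\Lambda$. Up to that point each switch costs $KdT/R$, as it does at a fixed exploration rate.

The hard instance builds on the model-selection construction of Marinov and Zimmert (2021). Two further elements are needed for our results.

1. **Ladders.** With contexts, a change can affect an arbitrarily small fraction of the rounds. We place $\Theta(\log T)$ changes around a single point in time, with lengths halving and affected fractions doubling. They all cost the same regret, and they all require the same *rate* of exploration to be noticed. By a maximal inequality, the learner misses all of them together with constant probability. It therefore misses $\Theta(\lambda)$ such ladders with probability more than $\delta$.

2. **Replay as a sample.** In the matching algorithm, a successful replay does not by itself cause a restart. Replays are rare enough that each success stands for about $\log T$ switches, and only their count is used. They are drawn by stratified sampling, which bounds their total cost deterministically.

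Sections 2 and 3 cover earlier work and notation. Section 4 describes the instance and the algorithm, and Section 5 analyzes both.

## 2 Related Work

**Adaptivity to non-stationarity.** Auer et al. (2018, 2019) introduced randomized multi-scale exploration for multi-armed bandits, and Chen et al. (2019) developed it for policy classes. Wei and Luo (2021) turned it into a black-box reduction. Zhang (2026) obtained parameter-free switching regret for multi-armed bandits against an oblivious adversary, with a $\log^4T$ overhead. All these bounds lose logarithmic factors. Such factors can be substantial: Gerogiannis et al. (2025) show that the tests of Wei and Luo do not trigger at practical horizons.

**Lower bounds.** Garivier and Moulines (2011) proved a trade-off between stationary and non-stationary regret for a constant number of changes. It does not conflict with (1). Gerchinovitz and Lattimore (2016) determined the dependence on $\delta$ for static regret in adversarial bandits.

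The closest work is that of Marinov and Zimmert (2021). They show that stationary regret $R$ forces switching regret $\Omega(\min\{SKT/R,T\})$ when the adversary is *adaptive* and times its switches by watching the learner. In the oblivious model no such bound can hold for all $S$, by the result of Chen et al. We show that its contextual analogue does hold there for $S$ up to order $\Lambda$, and that the cost stops growing beyond this point. From their stochastic model-selection bound we take the safe action and the policies given by independent context coordinates. Our treatment of improper learners is a soft-covering argument in the spirit of Cuff (2016).

**Algorithmic ingredients.** Our base learner uses the exploration distribution of Agarwal et al. (2014), interval tests in the style of Luo et al. (2018), and the optimistic estimator of Exp4.P. Running fresh copies of a learner, with priority for the shortest, is due to Wei and Luo (2021). Raising the exploration rate once subroutines have accumulated enough evidence appears in Zhang (2026).

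Our results concern the number of switches. We leave open the exact price for bounds in terms of total variation, and for small policy classes.

## 3 Preliminaries

We use the model of Chen et al. (2019). The learner knows $T$ and a finite class $\Pi$ of maps from contexts to $[K]$, where $K\ge2$. An *environment* is a sequence of distributions $\mathcal D_1,\dots,\mathcal D_T$, fixed in advance, from which pairs $(x_t,r_t)$ with $r_t\in[0,1]^K$ are drawn independently. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$.

Let $\mathcal R_t(\pi)=\mathbb E[r_t(\pi(x_t))]$, and let $\pi_t^*$ maximize $\mathcal R_t$ over $\Pi$. The dynamic regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(r_t(\pi^*_t(x_t))-r_t(a_t)\big).$$
A *segment* is a maximal interval on which $\mathcal D_t$ is constant. An algorithm is *oracle-efficient* if it runs in time $\mathrm{poly}(T,K,\ln|\Pi|)$, given an ERM oracle that maximizes $\sum r(\pi(x))$ over $\Pi$ for any list of pairs $(x,r)$ with $r\in\mathbb R^K$.

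**More notation.** From now on $T\ge3$, $\lambda=\ln(1/\delta)\ge1$, and $d$ is any number with $d\ge\ln\max\{|\Pi|,T\}$. The symbols $c,C_1,C_2,\dots$ and all implied constants are universal. The lower bounds assume that $T$ exceeds a universal constant and that
$$d\ge10\ln T,\qquad \delta\le1/200,\qquad Kd\lambda^2\le T^{0.9}.\tag{2}$$

If $a_t\sim p(\cdot|x_t)$, put $\hat r_t(a)=r_t(a)\mathbf 1\{a=a_t\}/p(a|x_t)$. Given a sample, $\hat g(\pi)$ is the amount by which the average of $\hat r_t(\pi(x_t))$ falls short of its maximum over $\Pi$. For a distribution $Q$ on $\Pi$, put $Q^\nu(a|x)=\nu+(1-K\nu)\sum_{\pi:\pi(x)=a}Q(\pi)$.

**Fact 1** (Agarwal et al., 2014, Theorem 3 and Lemma 10). *Given a sample of $n$ rounds and $\nu\in(0,1/(2K)]$, one can compute, with $\mathrm{poly}(n,K,1/\nu)$ time and oracle calls, a distribution $Q$ such that*
$$\sum_\pi Q(\pi)\hat g(\pi)\le200K\nu,\qquad \frac1n\sum_t\frac1{Q^\nu(\pi(x_t)|x_t)}\le2K+\frac{\hat g(\pi)}{100\nu}\quad\text{for all }\pi.$$
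*If the contexts are i.i.d., then for any $L\ge1$, with probability at least $1-e^{-L}$, all $Q$ and $\pi$ satisfy*
$$\mathbb E_x\frac1{Q^\nu(\pi(x)|x)}\le\frac{6.4}n\sum_t\frac1{Q^\nu(\pi(x_t)|x_t)}+O\Big(\frac{L+\ln|\Pi|}{\nu^2n}\Big).\tag{3}$$

We also use the following Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX=\mu$, then each of
$$X\le2\mu+y,\qquad X\ge\mu/2-y\tag{4}$$
holds with probability at least $1-e^{-y}$.

## 4 Hard Instance and Algorithm

### 4.1 The hard instance

Call action 1 *safe* and the other actions *risky*. A *density* is a power of two $\alpha\in[1/T,1/4]$. Put $q_\alpha=\alpha/(K-1)$ and $N=\lceil e^{0.8d}\rceil\ge T^8$.

A context has independent coordinates $x^{\alpha,i}\in[K]$, one for each density $\alpha$ and each $i\in[N]$. The coordinate $x^{\alpha,i}$ equals each risky action with probability $q_\alpha$ and equals 1 otherwise. This context distribution never changes. The class $\Pi$ consists of the constant policy 1 and the policies $\pi_{\alpha,i}(x)=x^{\alpha,i}$. Under (2) we have $\ln|\Pi|\le d$.

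The safe action always pays $1/2$. Risky actions pay Bernoulli rewards, with means as follows.

- Under $\mathcal D^0$, every risky action has mean $1/4$.
- Under $\mathcal D^{\alpha,i}$, risky action $a$ has mean $\frac14+\frac12\big(\mathbf 1\{x^{\alpha,i}=a\}-q_\alpha\big)$.

The optimal policy is the constant one under $\mathcal D^0$, and it is $\pi_{\alpha,i}$ under $\mathcal D^{\alpha,i}$. In every context, the optimal policy's action beats every other action by at least $1/8$ in mean. We write $\mathbb P_0$ for the law of the interaction when $\mathcal D^0$ is used throughout.

**Ladders.** Take an interval whose length $b$ is a power of two, and halve it recursively $h$ times. Choose a leaf of the resulting tree. Its *ladder* consists of the siblings of the $h$ non-root nodes on the path to that leaf. These *rungs* have lengths $b/2,b/4,\dots,b/2^h$, and together with the leaf they tile the interval. On a rung of length $\ell$ we will use a distribution of density $G/\ell$, with the same $G$ for all rungs.

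### 4.2 The algorithm

Let $L=\lceil10d\rceil$ and $D=KL$. The constants $C_1,C_2,C_3$ are fixed in Appendix B, and $C_4$ is fixed in Lemma 8.

> **Algorithm 1: Base($\epsilon_*$)**, where $\epsilon_*\le1/2$ is a power of two.
>
> An *epoch* consists of blocks $j=1,2,\dots$. Block $j$ has level $\epsilon=\max\{2^{-j},\epsilon_*\}$ and length $\lceil300C_1D/\epsilon^2\rceil$.
>
> 1. In block 1, let $p$ be uniform over the actions. In a later block, let $p=Q^{\epsilon/K}$, where $Q$ is obtained from Fact 1 using only the preceding block.
> 2. Play $a_t\sim p(\cdot|x_t)$ throughout the block.
> 3. Put $\gamma=\epsilon/(30C_1K)$. After each round, start a new epoch if some interval $I$ inside the current block and ending at this round satisfies
> $$U_I:=\max_{\pi\in\Pi}\sum_{t\in I}\Big(\hat r_t(\pi(x_t))+\frac{2\gamma}{p(\pi(x_t)|x_t)}-r_t(a_t)\Big)>C_2\Big(\epsilon|I|+\frac D\epsilon\Big).$$

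The main algorithm groups the rounds into consecutive pairs, called *steps*. A leftover round costs at most 1 and is ignored. Let $J$ be the least power of two that is at least $\max\{8,\log_2T\}$, and set
$$\kappa=6C_3+4,\qquad\lambda_k=4^k(\lambda+3),\qquad w_k=\lceil2C_4\lambda_k\rceil.$$
Obtain $\epsilon_0$ from $R/T$, and $\epsilon_k$ for $k\ge1$ from $\sqrt{DJ\lambda_k/T}$, by rounding up to a power of two and capping at $1/2$.

> **Algorithm 2**, with inputs $R$ and $\delta$. For phases $k=0,1,2,\dots$:
>
> 1. **Leader.** Start a fresh copy of Base($\epsilon_k$). It plays the first round of every step and sees no other data.
> 2. **Schedule.** For each power of two $\epsilon\in[\epsilon_k,1/2]$, cut the steps from the start of the phase into *slots* of $\ell_\epsilon=D/\epsilon^2$ steps. Group these slots into *frames* of $1/p_\epsilon$ consecutive slots, where $p_\epsilon=\epsilon_k/(J\epsilon)$. From each frame *draw* one slot, uniformly and independently. A step is *owned* by the shortest drawn slot containing it, if there is one.
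> 3. **Challengers.** Each drawn slot has a fresh copy of Base($\epsilon$), which plays the second round of the steps that the slot owns. Its *score* is the sum, over the steps it has played, of the second reward minus the first. It *retires* once the absolute score reaches $\kappa\theta_\epsilon$, where $\theta_\epsilon=D/\epsilon$. It *wins* if it retires with a positive score.
> 4. **Other rounds.** If a step has no owner, or its owner has retired, play the second round with the rule $p$ that the leader used in the first, and discard the data.
> 5. End the phase after $w_k$ wins.

**Oracle-efficiency.** Each statistic $U_I$ takes one oracle call, and each block takes one application of Fact 1. Algorithm 2 is therefore oracle-efficient.

## 5 Main Theorems and Proof Outline

**Theorem 2 (Lower bound).** *Assume (2), and let $\Pi$ be the class of Section 4.1. Let $\sqrt{KdT}\le R\le T$ and $S\ge3$. For every algorithm with $\mathbb P_0(\mathrm{Reg}\le R)\ge1/2$, there is an environment with at most $S$ segments in which*
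$$\Pr\Big[\mathrm{Reg}\ge c\,\frac{KdT}R\min\{S,\Lambda\}\Big]>\delta.$$

The algorithm in Theorem 2 may be randomized, improper and computationally unbounded.

**Theorem 3 (Upper bound).** *For every finite $\Pi$, every $R\ge\sqrt{KT(d+\lambda)}$, and every environment with $S$ segments, Algorithm 2 satisfies $\mathrm{Reg}=O(\Phi(R,S))$ with probability at least $1-\delta$. When run with $\lambda=1$, it also satisfies $\mathbb E[\mathrm{Reg}]=O(\Phi(R,S))$.*

The tuned rate is itself a lower bound. Bounds of this kind are classical (Seldin and Lugosi, 2016; Gerchinovitz and Lattimore, 2016). We include a proof because we need one for the same class and without logarithmic loss.

**Proposition 4.** *Assume (2), let $\Pi$ be the class of Section 4.1, and let $1\le S\le T/(Kd)$. For every algorithm, there is an environment with at most $S$ segments in which $\mathrm{Reg}\ge c\sqrt{KT(dS+\lambda)}$ with probability more than $\delta$.*

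To obtain the Main Result, let $B_S$ be the least bound on $\mathrm{Reg}$ that a given algorithm meets with probability $1-\delta$ in all environments with at most $S$ segments. Proposition 4 gives $B_1=\Omega(\sqrt{KT(d+\lambda)})$. Apply Theorem 2 with $R=\max\{B_1,\sqrt{KdT}\}$ and combine it with Proposition 4 and $B_S\ge B_1$. This gives $B_S=\Omega(\Phi(B_1,S))$ for all $S\le T/(Kd)$. (For $S\le2$, the last term of $\Phi$ is dominated by the others.)

**Corollary 5.** *Assume (2). The following hold in the worst case over classes with $\ln|\Pi|\le d$, for guarantees that one algorithm must meet for all $S$.*

*(a) The least $P$ for which $\mathrm{Reg}\le P\sqrt{KT(dS+\lambda)}$ can be guaranteed with probability $1-\delta$ is $\Theta((\min\{d,\lambda\}\ln T)^{1/4})$.*

*(b) The guarantee $\mathrm{Reg}\le C\sqrt{KdT(S+X)}$ with probability $1-\delta$ is attainable with $X=\Lambda$ and a universal $C$. For any $C\ge1$ and $X\ge0$, it requires $1+X\ge c\Lambda/C^4$.*

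*(c) The least $P$ for which $\mathbb E[\mathrm{Reg}]\le P\sqrt{KdST}$ can be guaranteed is $\Theta((\ln T)^{1/4})$.*

**Proof roadmap.** Section 5.1 shows that a lightly explored change is invisible, and Section 5.2 deduces Theorem 2. Section 5.3 analyzes one phase of Algorithm 2, and Section 5.4 sums over the phases. Section 5.5 proves Corollary 5. The appendices contain three martingale bounds, the analysis of Base, and the proof of Proposition 4.

### 5.1 A main lemma

Fix an interval $I$, a density $\alpha$, and a *record* on $I$, meaning a possible sequence of actions and observed rewards. Write $q=q_\alpha$. Given the contexts, the likelihood ratio of this record under $\mathcal D^{\alpha,i}$ against $\mathcal D^0$ is
$$Z_i=\prod_{t\in I:\,a_t\ne1}\Big(1+z_t\big(\mathbf 1\{x_t^{\alpha,i}=a_t\}-q\big)\Big),$$
where $z_t=2$ if the reward is 1 and $z_t=-2/3$ if it is 0. Let $\bar Z=\frac1N\sum_iZ_i$.

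**Lemma 6 (Main Lemma).** *With probability at least $1-1/T$, the contexts are* typical *in the following sense. For every $I$, every $\alpha$, and every record on $I$ with $n$ risky plays:*

*(a) if $nq_\alpha\le d/10$, then $\bar Z\ge1-1/T$;*

*(b) in all cases, $\bar Z\ge e^{-7nq_\alpha}$.*

**Proof.** (a) Fix $I$, $\alpha$ and the record, so that only the contexts are random. The $Z_i$ are then i.i.d. and nonnegative, with mean 1 and
$$\mathbb EZ_i^2\le(1+4q)^n\le e^{0.4d}\le\sqrt N.$$
The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$, together with Chernoff's method, gives
$$\Pr[\bar Z<1-1/T]\le\exp\Big(-\frac{N}{2T^2\,\mathbb EZ_i^2}\Big)\le e^{-T^2/2}.$$
There are at most $T^3(2K)^T$ choices of $I$, $\alpha$ and the record. Since $K\le T$, the total failure probability is at most $1/(2T)$.

(b) We have $Nq\ge T^6$. By the multiplicative Chernoff bound, except with probability $1/(2T)$, at most $2qN$ indices $i$ satisfy $x_t^{\alpha,i}=a$, for every $t$, $\alpha$ and risky $a$. A factor of $Z_i$ is at least $1/3$ if $x_t^{\alpha,i}=a_t$, and at least $1-2q\ge e^{-4q}$ otherwise. Jensen's inequality gives
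$$\ln\bar Z\ge\frac1N\sum_i\ln Z_i\ge-n(2q\ln3+4q)\ge-7nq.\qquad\blacksquare$$

Because the lemma covers all records at once, it applies however the learner uses the contexts.

### 5.2 Hiding the ladders

We now prove Theorem 2.

**What the learner does under $\mathbb P_0$.** Let $\mathcal E$ be the event that

- the contexts are typical,
- there are at most $9R$ risky plays, and
- the learner's total reward is at most $T/2+3$.

This event is determined by the transcript of contexts, actions and observed rewards. Under $\mathbb P_0$, the regret equals $T/2$ minus the learner's reward. By Lemma 9(i), with probability $1-e^{-3}$ that reward is at most $T/2-n/8+3$, where $n$ is the number of risky plays. If also $\mathrm{Reg}\le R$, then $n\le8R+24\le9R$. Hence
$$\mathbb P_0(\mathcal E)\ge\tfrac12-e^{-3}-\tfrac1T\ge\tfrac14.\tag{5}$$

**Parameters.** Set
$$m=\min\Big\{\Big\lfloor\frac{S-1}2\Big\rfloor,\Big\lfloor\log_4\frac1{50\delta}\Big\rfloor\Big\},\qquad h=\min\Big\{\Big\lfloor\frac{S-1}m\Big\rfloor-1,\ \lfloor0.05\log_2T\rfloor\Big\}.$$
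Then $1\le m\le\lambda$, $h\ge1$, $m(h+1)+1\le S$, and $mh=\Omega(\min\{S,\Lambda\})$.

Let $b$ and $G$ be the largest powers of two with
$$b\le T/m,\qquad G\le\frac{(K-1)dT}{1440R}.$$
We have $G\ge d/2880$, which exceeds any given constant once $T$ is large. Moreover,
$$\frac b{4G}\ge\frac{R}{mKd}\ge\sqrt{\frac T{Kd\lambda^2}}\ge T^{0.05}\ge2^h.$$
Thus $G/\ell$ is a valid density for every rung length $\ell\in\{b/2,\dots,b/2^h\}$.

Cut the first $mb$ rounds into $m$ *windows* of length $b$, and give each window its tree of depth $h$. A *layout* assigns to each window either one leaf or nothing.

**Choosing the layout.** Fix a transcript in $\mathcal E$. The *rate* of an interval is its fraction of risky plays. Call a window *quiet* if it contains at most $18R/m$ risky plays. At least $m/2$ windows are quiet, and each of them has rate at most $36R/T$.

In a quiet window, the maximal nodes of rate above $72R/T$ are disjoint, so they cover at most half of the window. Call a leaf *good* if it lies in none of them. At least half of the leaves are good. For a good leaf, the parent of every rung contains that leaf and hence has rate at most $72R/T$. A rung of length $\ell$ therefore contains $n\le144R\ell/T$ risky plays, and
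$$nq_{G/\ell}\le\frac{144RG}{(K-1)T}\le\frac d{10}.\tag{6}$$

Say that a layout *fits* the transcript if it assigns a good leaf to each quiet window and nothing to the other windows. Choose a layout at random by giving each window, independently, nothing with probability $1/2$ and a uniform leaf otherwise. It fits any given transcript in $\mathcal E$ with probability at least $4^{-m}$.

By (5) and averaging, there is a fixed layout for which the event $\mathcal E'=\mathcal E\cap\{\text{the layout fits}\}$ has $\mathbb P_0(\mathcal E')\ge4^{-m-1}$. This layout has at least $m/2$ ladders.

**Change of measure.** On each rung of this layout, of length $\ell$, use $\mathcal D^{G/\ell,i}$ with an independent uniform index $i$. Use $\mathcal D^0$ elsewhere. The resulting environment has at most $m(h+1)+1\le S$ segments.

Averaged over the indices, the likelihood ratio of the transcript against $\mathbb P_0$ is the product of $\bar Z$ over the rungs. On $\mathcal E'$, inequality (6) and Lemma 6(a) bound this product below by $(1-1/T)^T\ge1/4$. Hence some fixed choice of indices gives $\Pr(\mathcal E')\ge4^{-m-2}$.

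Let $M$ be the sum over all rounds of the density in force, counting 0 for $\mathcal D^0$. Each rung contributes $G$, so $M\ge mhG/2$. By Lemma 9(ii), the optimal policies collect at least $T/2+M/40$, except with probability $e^{-M/80}\le4^{-m}/32$. On $\mathcal E'$ the learner collects at most $T/2+3$. So with probability at least $4^{-m}/32>\delta$,
$$\mathrm{Reg}\ge\frac M{40}-3=\Omega\Big(\frac{KdT}R\min\{S,\Lambda\}\Big).\qquad\blacksquare$$

### 5.3 Dynamic regret for a phase

For a copy of Base, let $\rho_t$ be $\max_\pi\mathcal R_t(\pi)$ minus the expected reward of the rule $p$ used in round $t$. The following lemma is proved in Appendix B.

**Lemma 7.** *For a run of Base($\epsilon_*$) on at most $T$ rounds, there is a random integer $F$ with $\Pr[F\ge j]\le e^{-5dj}$ for all integers $j\ge1$, and a partition of the run into intervals, called* pieces, *with the following properties. Any prefix of the run that meets $s$ segments meets $O(s+F)$ pieces. Each piece $I$ is of one of two types:*

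- Settled: *in the $u$-th round of $I$, $\rho_t\le C_3(\epsilon_*+\sqrt{D/u})$.*
- Stale: *$\rho_t$ equals a constant $\rho>0$ on $I$, and $\rho|I|\le C_3D/\epsilon_*$.*

*If there is one segment and $F=0$, then $|\rho_t|\le C_3(\epsilon_*+\sqrt{D/t})$ for all $t$.*

Let $T_k$ and $S_k$ be the numbers of rounds and segments in phase $k$. Define
$$X_k=2\sum_{\text{leader's rounds in phase }k}\rho_t\;-\sum_{\text{challengers of phase }k}(\text{final score}).$$

**Lemma 8.** *Condition on the history at the start of phase $k$. For every $y\ge1$, with probability at least $1-4e^{-y}$, the phase has at most $C_4(S/J+y)$ wins and*
$$X_k=O\Big(\epsilon_kT+\sqrt{D(S_k+y/d)T_k}+\frac D{\epsilon_k}\min\{S+y/d,\ J(w_k+y)\}\Big).$$
*The expected number of wins is $O(S/J)$. None of the constants depends on $w_k$.*

**Proof.** Consider the extended run in which the phase continues to the horizon and the challengers keep playing after retirement. Different copies of Base use disjoint rounds. Each copy's actual run is therefore a prefix of its extended run, and the leader's extended run is independent of the draws.

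Apply Lemma 7 to the leader and view its pieces as intervals of steps. Refine them by cutting at every change of distribution, making any step that straddles a change a piece of its own. Refinement preserves both types of piece. There are now $\Gamma=O(S+F)$ pieces, of which $O(S_k+F)$ meet the actual phase. With probability at least $1-e^{-y}$ we have $F\le y/d$.

*Step 1: the schedule.* There are $J'\le\log_2T\le J$ levels. At most $Tp_\epsilon/\ell_\epsilon+1$ slots of level $\epsilon$ are drawn, and each ends the actual phase with score at least $-\kappa\theta_\epsilon-1$. The scores therefore contribute at most
$$O\Big(\sum_\epsilon\big(\epsilon_kT/J+\theta_\epsilon\big)\Big)=O(\epsilon_kT+D/\epsilon_k)\tag{7}$$
to $X_k$.

Every slot and frame has length $D$ times a power of two, so any two of them are nested or disjoint. Hence the drawn slots of a level $\epsilon'>\epsilon$ cover at most a fraction $\max\{p_{\epsilon'},(\epsilon/\epsilon')^2\}$ of any slot of level $\epsilon$. These fractions sum to at most $1/J+1/3\le1/2$. Thus a drawn slot that ends within the horizon owns at least half of its steps.

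*Step 2: scores track the leader's regret.* Condition on the draws, and take a drawn slot of level $\epsilon$ that lies inside one segment. Each increment of its score has conditional mean equal to the leader's $\rho_t$ minus the challenger's.

By the last assertion of Lemma 7, with probability $1-e^{-5d}$ the challenger's values $|\rho_t|$ sum to at most $C_3(\epsilon\ell_\epsilon+2\sqrt{D\ell_\epsilon})=3C_3\theta_\epsilon$. Since $\theta_\epsilon^2/\ell_\epsilon=D\ge L$, the maximal Azuma inequality keeps the martingale part within $3\theta_\epsilon$ with probability $1-2e^{-L}$. So, given the history before the slot, with probability at least $1-e^{-4d}$,
$$\Big|\text{score}-\sum_{\text{owned steps so far}}\rho_t\Big|\le(3C_3+3)\theta_\epsilon\quad\text{throughout the slot},\tag{8}$$
where $\rho_t$ now refers to the leader.

Let $F'$ count the drawn slots of this kind that violate (8). Slots of one level are disjoint, so a given level has $j$ or more violations with probability at most $(Te^{-4d})^j\le e^{-3dj}$. As $J'\le\min\{2d,e^d\}$,
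$$\Pr[F'\ge y]\le J'e^{-3d\lceil y/J'\rceil}\le e^{-y}.$$
Also $\mathbb EF'\le J'Te^{-4d}=O(1/J)$.

*Step 3: there are few wins.* Call a slot of level $\epsilon$ *suspect* if it lies in no single piece, or if it lies in a stale piece with $\rho>\epsilon$. In any other slot, the leader's $\rho_t$ sum to at most $3C_3\theta_\epsilon$ over every subset of steps. Such a slot cannot win without violating (8).

Each level has at most $\Gamma$ slots that lie in no single piece. Since $p_\epsilon/\ell_\epsilon=\epsilon\epsilon_k/(JD)$, the drawing probabilities of all suspect slots sum to at most
$$\Gamma\sum_\epsilon p_\epsilon+\sum_{\text{stale }I}\ \sum_{\epsilon<\rho}\frac{|I|\,\epsilon\,\epsilon_k}{JD}\le\frac{2\Gamma}J+\sum_{\text{stale }I}\frac{2\rho|I|\epsilon_k}{JD}\le\frac{(2+2C_3)\Gamma}J.$$
Given the leader's run, the number of drawn suspect slots is a sum of independent Bernoulli variables, one per frame. By (4) and the bounds on $F$ and $F'$, the number of wins is $O(S/J+y)$, which fixes $C_4$. Its expectation is $O((S+\mathbb EF)/J)+\mathbb EF'=O(S/J)$.

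*Step 4: large regret ends the phase.* Call a stale piece $I$ *large* if $\rho>16\kappa(\epsilon_k+\sqrt{D/|I|})$. By Cauchy–Schwarz, the pieces that are not large contribute
$$O\big(\epsilon_kT+\sqrt{D(S_k+F)T_k}\big)\tag{9}$$
to the leader's regret in the actual phase. The large pieces contribute at most $C_3\Gamma D/\epsilon_k$, which gives the first term of the minimum.

For the second term, take a large piece $I$ and the power of two $\epsilon\in(\rho/(8\kappa),\rho/(4\kappa)]$. Then $\epsilon\in[\epsilon_k,1/2]$ and $|I|\ge4\ell_\epsilon$. *Mark* the slots of level $\epsilon$ that are contained in $I$. They cover at least half of $I$, so their drawing probabilities sum to at least
$$\frac{\rho|I|\,\epsilon_k}{16\kappa JD}.\tag{10}$$
A marked slot that is drawn and satisfies (8) wins. Indeed, its score never falls to $-\kappa\theta_\epsilon$, and by the end of the slot it is at least $\rho\ell_\epsilon/2-\kappa\theta_\epsilon\ge\kappa\theta_\epsilon$.

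List the large pieces in time order. Take the shortest initial part of the list whose marked slots have total probability at least $2w_k+4y$, or the whole list if there is no such part. This choice depends only on the leader's run.

In the first case, (4) shows that with probability $1-e^{-y}$ at least $w_k+y$ of these marked slots are drawn. If $F'<y$, at least $w_k$ of them win. In both cases, then, the actual phase meets no large piece beyond the chosen ones. By (10), the chosen pieces have total regret at most
$$16\kappa J(2w_k+4y)\frac D{\epsilon_k}+C_3\frac D{\epsilon_k},$$
where the last term accounts for the final piece. Adding (7) and (9) proves the bound on $X_k$. We excluded four events, each of probability at most $e^{-y}$. $\blacksquare$

### 5.4 Combining regret over phases

We now prove Theorem 3. The total reward equals twice the leader's reward plus the sum, over all steps, of the second reward minus the first. In a step where no challenger plays, this difference has conditional mean zero unless the step straddles a change. The optimal values of the two rounds of a step also agree unless the step straddles a change. Hence
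$$\mathrm{Reg}\le\sum_kX_k+O(S)+Y,\tag{11}$$
where $Y$ is a martingale with at most $T$ bounded increments. We have $S\le\sqrt{ST}$, and $Y=O(\sqrt{T\lambda})=O(R)$ with probability $1-\delta/2$.

**High probability.** Apply Lemma 8 to phase $k$ with $y=\lambda_k$. The failure probabilities sum to at most $\delta/2$. Since $R\ge\sqrt{KT(d+\lambda)}$,
$$X_0=O\Big(R+\sqrt{KT(dS+\lambda)}+\frac{KdT}R\min\{S+\lambda/d,\ \Lambda\}\Big)=O(\Phi(R,S)).$$
For $k\ge1$, the choice of $\epsilon_k$ gives
$$X_k=O\big(\sqrt{DTJ\lambda_k}+\sqrt{DS_kT_k}\big).$$
If the cap on $\epsilon_k$ is active, these bounds hold trivially because $X_k\le2T$.

Phase $k+1$ is reached only if $2C_4\lambda_k\le w_k\le C_4(S/J+\lambda_k)$, that is, only if $J\lambda_k\le S$. The terms $\sqrt{DTJ\lambda_k}$ for $k\ge1$ therefore form a geometric series with sum $O(\sqrt{DTS})$. There are at most $S$ phases, so $\sum_kS_k\le2S$ and $\sum_k\sqrt{DS_kT_k}\le\sqrt{2DST}$. Inequality (11) now gives the claim.

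**Expectation.** Let $\lambda=1$. Integrate Lemma 8 over $y$, keeping the term $O(\sqrt{DS_kT_k})$ separate. The rest of $X_0$ has expectation $O(\Phi(R,S))$. For $k\ge1$, the rest of $X_k$ has expectation $O(\sqrt{DTJ4^k})$ given that the phase is reached.

By Markov's inequality for the number of wins, phase $k\ge1$ is reached with probability $O(S/(J4^k))$. Moreover,
$$\sum_{k\ge1}\sqrt{DTJ4^k}\,\min\Big\{1,\frac S{J4^k}\Big\}=O(\sqrt{DTS}).$$
The same probability bound gives $\mathbb E\sum_kS_k=O(S)$, so $\mathbb E\sum_k\sqrt{DS_kT_k}=O(\sqrt{DST})$. Taking expectations in (11) completes the proof. $\blacksquare$

### 5.5 The price of adaptation

We prove Corollary 5. In the lower bounds we may assume $P\ge1$. We may also assume that the chosen $R$ is at most $T$, since otherwise the claims follow directly from (2).

(a) Put $R=P\sqrt{KT(d+\lambda)}$ and $A=d\Lambda/(d+\lambda)=\Theta(\min\{d,\lambda\}\ln T)$. Theorem 2 with $S=\lceil\Lambda\rceil$ requires $cKdT\Lambda/R\le P\sqrt{3KdT\Lambda}$, so $P^2=\Omega(\sqrt A)$. Conversely, $\min\{S,\Lambda\}\le\sqrt{S\Lambda}$ bounds the last term of $\Phi$ by $\sqrt{KdST}\cdot\sqrt A/P$. Apply Theorem 3 with $P=A^{1/4}$.

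(b) For attainability, take $R=\sqrt{KdT\Lambda}$. Conversely, suppose $X\le\Lambda$. Theorem 2 with $R=C\sqrt{KdT(1+X)}$ and $S=\lceil\Lambda\rceil$ gives $c^2\Lambda^2\le3C^4(1+X)\Lambda$.

(c) The upper bound follows as in (a), with $\lambda=1$. For the lower bound, let $n$ be the number of risky plays. Under $\mathbb P_0$ we have $\mathbb E[\mathrm{Reg}]=\mathbb E[n]/4$ and $\mathrm{Reg}\le n/2$. By Markov's inequality, Theorem 2 applies with $R=4P\sqrt{KdT}$. Take $\delta=1/200$ and $S=\lceil\ln T\rceil$. By Lemma 9(iii), the negative part of $\mathrm{Reg}$ has expectation at most 4. Hence $P\sqrt{KdST}=\Omega(\sqrt{KdT}\ln T/P)$, which is the claim. $\blacksquare$

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best arm with an unknown number of distribution changes. EWRL, 2018.
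- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. COLT, 2019.
- P. Cuff. Soft covering with high probability. ISIT, 2016.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- A. Gerogiannis, Y.-H. Huang, V. Veeravalli. Is prior-free black-box non-stationary reinforcement learning feasible? AISTATS, 2025.
- H. Luo, C.-Y. Wei, A. Agarwal, J. Langford. Efficient contextual bandits in non-stationary worlds. COLT, 2018.
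- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. EWRL, 2016.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A. A Useful Lemma

**Lemma 9.** *Consider an environment built from the distributions of Section 4.1. Let $\alpha_t$ be the density in round $t$, with $\alpha_t=0$ under $\mathcal D^0$. Fix a stopping time and $y>0$. Each of the following holds with probability at least $1-e^{-y}$, simultaneously for all $u$, on the $u$ rounds after that time.*

*(i) If these rounds use $\mathcal D^0$ and contain $n$ risky plays, the learner collects at most $u/2-n/8+y$.*

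*(ii) The optimal policies collect at least $u/2+\frac1{20}\sum_t\alpha_t-2y$.*

*(iii) The regret is at least $-4y$.*

**Proof.** In each case we bound a one-round exponential moment and apply Ville's inequality to the resulting supermartingale.

(i) A risky play under $\mathcal D^0$ has $\mathbb Ee^{r-3/8}=\frac14e^{5/8}+\frac34e^{-3/8}\le1$. A safe play pays exactly $1/2$.

(ii) Let $W=r_t(\pi^*_t(x_t))-1/2$. With probability $1-\alpha_t$ the optimal action is safe and $W=0$. Otherwise $W=\pm1/2$, with mean at least $1/8$. Hoeffding's lemma gives $\mathbb Ee^{-W/2}\le1-\alpha_t(1-e^{-1/32})\le e^{-\alpha_t/40}$.

(iii) Given $x_t$ and $a_t$, the regret $W\in[-1,1]$ of the round is either identically zero or has mean at least $1/8$. Hoeffding's lemma gives $\mathbb Ee^{-W/4}\le1$. $\blacksquare$

## Appendix B. Concentration Results and Proof of Lemma 7

### B.1 Concentration

Let $I$ lie in one block and one segment. Write $\mathcal R$ for the value function on $I$, $\mathcal R^*$ for its maximum, and $\rho$ for the constant value of $\rho_t$ on $I$. Put
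$$g=\mathcal R^*-\mathcal R,\qquad V(\pi)=\mathbb E_x\big[1/p(\pi(x)|x)\big].$$
Note that $p(a|x)\ge\epsilon/K\ge\gamma$. Call $I$ *faulty* if one of the following fails for some $\pi$:
$$\Big|\sum_{t\in I}\hat r_t(\pi(x_t))-|I|\mathcal R(\pi)\Big|\le\gamma|I|V(\pi)+\frac L\gamma,\tag{12}$$
$$\tfrac12\gamma|I|V(\pi)-L\le\sum_{t\in I}\frac\gamma{p(\pi(x_t)|x_t)}\le2\gamma|I|V(\pi)+L,\tag{13}$$
$$\Big|\sum_{t\in I}r_t(a_t)-|I|(\mathcal R^*-\rho)\Big|\le\sqrt{L|I|}.\tag{14}$$
If $I$ is a complete block, also call it faulty when (3) fails for the value of $\nu$ used in the next block.

The bounds (12), (13) and (14) follow from Freedman's inequality, from (4), and from Hoeffding's inequality, respectively. We apply them to the i.i.d. rounds obtained by continuing to play $p$. Given the history before its first round, a fixed interval is thus faulty with probability at most $7|\Pi|e^{-L}$.

Define *cuts* successively. The next cut is the first round that ends a faulty interval starting after the previous cut. Every faulty interval then contains a cut. Given the history up to a cut, another cut occurs with probability at most $7T^2|\Pi|e^{-L}\le e^{-5d}$. So the number $F$ of cuts has the tail claimed in Lemma 7.

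Deleting the cuts from the segments leaves intervals that we call *clean stretches*. For $I$ inside one block and one clean stretch, (12)–(14) give
$$\rho|I|-\xi_I\ \le\ U_I\ \le\ |I|\max_\pi\big(\rho-g(\pi)+5\gamma V(\pi)\big)+\xi_I,\tag{15}$$
where $\xi_I=3L/\gamma+\sqrt{L|I|}=O(\epsilon|I|+D/\epsilon)$.

### B.2 Bounding the number of restarts

We show that an epoch that begins in a clean stretch does not restart within that stretch.

Consider a block of level $\epsilon$ in such an epoch. Let $\hat g$ be the estimate from the preceding block, with $\hat g\equiv0$ for block 1. A preceding block has at least $D/(4\epsilon^2)$ rounds, so the error term in (3) is $O(K)$. Fact 1 therefore gives
$$V(\pi)\le C_1K\big(1+\hat g(\pi)/\epsilon\big)$$
for a universal $C_1\ge1$, which we now fix. The bound also holds in block 1, where $V=K$.

We claim by induction on the blocks that
$$\hat g\le2g+2\epsilon\qquad\text{and}\qquad g\le2\hat g+2\epsilon.\tag{16}$$
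This holds in block 1 because $\epsilon=1/2$. If it holds in some block, then
$$\gamma V(\pi)\le\frac{\epsilon+\hat g(\pi)}{30}\le\frac{g(\pi)+\epsilon}{10}.\tag{17}$$
By (12) and the block length, the completed block estimates each $\mathcal R(\pi)$ to within $(g(\pi)+\epsilon)/4$. The largest estimate is then within $\epsilon/4$ of $\mathcal R^*$. So the new estimate $\hat g'$ satisfies $|\hat g'-g|\le g/4+\epsilon/2$. The next level is at least $\epsilon/2$, and (16) follows for the next block.

Fact 1 and (16) give $\rho\le\epsilon+\sum_\pi Q(\pi)g(\pi)\le403\epsilon$. Also $\rho\ge-\epsilon$, since $p$ follows a policy with probability $1-\epsilon$. In block 1 we simply have $|\rho|\le1=2\epsilon$. By (15) and (17),
$$U_I\le404\epsilon|I|+\xi_I.$$
Choose $C_2$ so that this is always at most $C_2(\epsilon|I|+D/\epsilon)$. Then no restart occurs. In particular, each clean stretch contains at most one round that triggers a restart.

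### B.3 Partitioning the run

Make each cut, and each round that triggers a restart, a piece of its own. These singletons are settled once $C_3\ge1$, because $\rho_t\le1$.

What remains of a clean stretch is at most two intervals, each lying in one epoch. Split each of them into an initial partial block, a run of complete blocks, and a final partial block. This gives the claimed number of pieces in every prefix.

Each of these partial or complete blocks $I$ passed the test in its last round. By (15),
$$\rho|I|=O(\epsilon|I|+D/\epsilon).$$
If $|I|\ge D/\epsilon^2$, as is the case for every complete block, this gives $\rho=O(\epsilon)$. Otherwise it gives $\rho|I|=O(D/\epsilon)=O(D/\epsilon_*)$. In that case $I$ is stale if $\rho>0$, and it is trivially settled if $\rho\le0$.

Block lengths grow geometrically until the level reaches $\epsilon_*$. Hence the level in the $u$-th round of an epoch satisfies
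$$\epsilon\le\epsilon_*+O(\sqrt{D/u}).\tag{18}$$
The $u$-th round of a piece is no earlier than the $u$-th round of its epoch. So the pieces with $\rho=O(\epsilon)$ are settled, for a large enough universal $C_3$.

Finally, suppose that there is one segment and $F=0$. By Section B.2 the run is a single epoch with $|\rho_t|\le403\epsilon$, and (18) gives the last assertion of the lemma. $\blacksquare$

## Appendix C. Omitted Details in Section 5: Proof of Proposition 4

It suffices to prove the bounds $\sqrt{KT\lambda}$ and $\sqrt{KdST}$ separately.

**The term $\sqrt{KT\lambda}$.** Put $R=\sqrt{KT\lambda}$. If $\mathbb P_0(\mathrm{Reg}\le R)<1/2$, we are done. Otherwise the argument for (5) applies with this $R$.

Let $\alpha$ be the largest power of two that is at most $(K-1)\lambda/(252R)$. By (2) it is a density, and $\alpha T=\Theta(R)$. Apply Lemma 6(b) with $I=[T]$ and $n\le9R$. It gives an index $i$ such that, in the stationary environment $\mathcal D^{\alpha,i}$,
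$$\Pr(\mathcal E)\ge\tfrac14e^{-\lambda/4}\ge2\delta.$$
By Lemma 9(ii), the optimal policy collects at least $T/2+\alpha T/40$, except with probability $e^{-\alpha T/80}<\delta$. So $\mathrm{Reg}\ge\alpha T/40-3$ with probability more than $\delta$.

**The term $\sqrt{KdST}$.** Let $\ell=\lfloor T/S\rfloor\ge Kd/2$. Let $\alpha$ be the largest power of two that is at most $\frac1{10}\sqrt{(K-1)d/\ell}$, and put $n=\lceil\alpha\ell\rceil$. Then $\alpha$ is a density, $\alpha\ell\ge d/20$, and $nq_\alpha\le d/10$.

Split $[T]$ into $S$ intervals of length at least $\ell$. On each, use $\mathcal D^{\alpha,i}$ with an independent uniform index $i$. Fix one interval, and stop at its $n$-th risky play or its $\ell$-th round, whichever comes first. Let $u$ and $n'$ be the numbers of rounds and risky plays in the interval up to that time.

By Lemma 6(a), the law of the stopped transcript is within total variation distance $2/T$ of its law when this interval uses $\mathcal D^0$. Lemma 9 with $y=3$ then shows that the following all hold with probability at least $0.8$:

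- the learner collects at most $u/2-n'/8+3$ in these $u$ rounds;
- the optimal policy collects at least $u/2+\alpha u/20-6$ in them;
- the rest of the interval has regret at least $-12$.

Either $u=\ell$ or $n'=n$. In both cases the regret on the interval is at least $\alpha\ell/20-21\ge\alpha\ell/40$.

By Markov's inequality, with probability at least $0.6$ this happens on at least half of the intervals. By Lemma 9(iii), the negative parts of the interval regrets have total expectation at most $4S$, so they sum to at most $40S$ with probability at least $0.9$. Thus, with probability at least $1/2$,
$$\mathrm{Reg}\ge S\alpha\ell/80-40S=\Omega(\sqrt{KdST}).$$
Some fixed choice of the indices attains this probability. $\blacksquare$
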